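\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\kl}{\mathrm{KL}}
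\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\FB}{\texttt{F$^2$BMLD}}

\title{Single-Loop Langevin Training of Neural Networks in Nonparametric Instrumental Variable Regression:\\ Near-Minimax Rates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that noisy stochastic gradient descent on two-layer networks solves two-stage least squares (2SLS) in nonparametric instrumental variable regression, to statistical accuracy, in time polynomial in the sample size. The algorithm is a single-loop, annealed form of the penalty method \FB{} of Chen, Nitanda, Gretton and Suzuki. It updates three networks simultaneously, with batch size one and any fixed Lagrange multiplier. With $n$ samples per stage and $p$ hidden parameters per neuron, it takes $n^{O(p)}$ steps at width $O(n^2)$. The previous bounds were exponential in the inverse temperature and left a non-vanishing total error. Over Fourier--Barron classes, for every polynomial degree of ill-posedness, the last iterate has minimax projected error up to logarithms, and its worst-case $L^2$ error is polynomially smaller than that of every fixed-feature 2SLS estimator. The same results hold for min--max estimation trained by descent--ascent.
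\end{abstract}

\section{Introduction}
In nonparametric instrumental variable regression (NPIV), a treatment $A$, an instrument $W$ and an outcome $Y$ satisfy
\begin{align}\label{eq:npiv}
Y=h_\circ(A)+U,\qquad \E[U\mid W]=0 .
\end{align}
The structural function $h_\circ$ solves $Th_\circ=\E[Y\mid W]$, where $Th=\E[h(A)\mid W]$ is an unknown operator that usually has no bounded inverse \cite{newey}. Two-stage least squares (2SLS) estimates $Th$ by one regression and fits it to $Y$ by another. With fixed features both steps are explicit \cite{singh}. With neural features \cite{xu}, the global minimizer is statistically optimal and can outperform all fixed features \cite{kim}, but it is defined by a non-convex bilevel problem. The question is whether gradient training delivers these statistical benefits.

Chen, Nitanda, Gretton and Suzuki \cite{chen} approached this question through mean-field Langevin dynamics (MFLD). Their algorithm \FB{} replaces stage I by a penalty with multiplier $\lambda$ and trains two-layer networks at temperatures $\sigma_1,\sigma_2$. Three obstacles remain after their work. First, their optimization bound is informative when $\lambda/(\sigma_1\sigma_2)$ is small, while their generalization bound needs $\sigma_1,\sigma_2\to0$ and $\lambda\sigma_1\to\infty$. They did not expect any tuning to make the total error vanish. Second, their running time and inner width depend on log-Sobolev constants that are exponentially small at low temperature, and a polynomial statistical rate requires a polynomially small temperature. Third, their analysis solves two inner problems from scratch at every outer step.

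We remove all three obstacles. The idea is as follows. Each neuron moves in a potential created by the current residual, and deep wells in this potential are what make log-Sobolev constants small. However, the potential is proportional to the neuron's output weight. A neuron that is not already in a well can pass through zero output weight and reach any well without climbing a barrier. So long as a constant fraction of the neurons is in this position, wells of depth much larger than $p\log n$ cannot persist, and shallower wells are crossed in polynomial time. We show that annealing preserves such a fraction in all three networks, although their joint dynamics is not a gradient flow.

Our contributions are the following.
\begin{enumerate}
\item \emph{Polynomial-time convergence of a single loop} (Theorem~\ref{thm:opt}). Simultaneous noisy stochastic gradient updates minimize the penalty objective to accuracy $O(\omega)$ in $(1/\omega)^{O(p)}$ steps, other parameters being fixed. The objective need not be convex. We require a one-point inequality, and that the problems have $\omega$-optimal solutions well inside the range of the networks. The exponent in the width does not depend on $p$.
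\item \emph{An end-to-end bound} (Theorem~\ref{thm:main}). In approximately well-specified NPIV these conditions hold at statistical accuracy, for every fixed $\lambda>0$. The error of the last iterate is governed by the critical radius of the instrument class. The theorem also covers min--max estimation, which was left open in \cite{chen}.
\item \emph{Optimality and the benefit of learned features} (Corollaries~\ref{cor:ridge} and~\ref{cor:fourier}). With $\tanh$ neurons and an additive first stage, the squared projected error is $\tilde O(n^{-1/2})$ in every dimension. Over Fourier--Barron classes the trained network is minimax in projected error up to logarithms. It beats every estimator that is linear in the outcomes, in both the projected and the $L^2(P_A)$ norm.
\end{enumerate}

\paragraph{Structure of the paper:} Section~\ref{sec:2sls} sets up the networks and objectives, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:conv} treats optimization and Section~\ref{sec:gen} generalization. Section~\ref{sec:concl} lists limitations, and Section~\ref{sec:proofs} contains the proofs.

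\subsection{Related work}
\textbf{NPIV with neural networks:} The statistical results of \cite{kim,dikkala} concern exact optimizers. Our use of the critical radius follows \cite{dikkala}. Gradient descent--ascent for conditional moments is analyzed in the neural tangent regime in \cite{liao}. It is analyzed in a mean-field regime in \cite{zhu}, where the error vanishes as the output scale grows and the motion of the features vanishes with it. El Khoury et al.\ \cite{elkhoury} obtain stationarity bounds for bilevel least squares in the neural tangent regime. The penalty reformulation is that of \cite{shen,kwon}, and its use for neural 2SLS is due to \cite{chen}.

\medskip\noindent
\textbf{Mean-field Langevin dynamics:} The rates in \cite{nitanda22,chizat,chenren,nitanda25,chewi} depend on a log-Sobolev constant that is in general exponentially small. Logarithmic annealing gives error $O(\log\log t/\log t)$ \cite{chizat}. Geometric annealing was introduced for classification in \cite{suzuki} and adapted to regression in \cite{wang}, where the time is still exponential in the inverse regularization. Polynomial time at infinite width is known if fresh neurons are continually injected \cite{wei}. The role of small output weights in escaping non-optimal states goes back to \cite{chizatbach}. For games, see the two-timescale dynamics of \cite{lu,anlu} and the averaged and double-loop dynamics of \cite{kimsym}. We know of no earlier polynomial bound for low-temperature bilevel or min--max Langevin training of networks.

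\medskip\noindent
\textbf{Functional inequalities:} Annealing has been combined with weak Poincar\'e inequalities in \cite{huang,ozgul}, and R\'enyi bounds are used to propagate properties of the initialization in \cite{tsipory}. We also use the leave-one-out entropy argument of \cite{chenren,nitanda25} and a two-scale decomposition in the spirit of \cite{govw}. Our tensorization of variance uses the Bochner method of \cite{bcdp}, which was applied to positive definite interactions in \cite{kko}.

\subsection{Notations}
The norms of $L^2(P_W)$ and $L^2(P_A)$ are $\|\cdot\|_W$ and $\|\cdot\|_A$. The letter $C$ denotes absolute constants and $C_\lambda$ constants depending only on $\lambda$. Both may change from line to line. The standard Gaussian measure on $\R^{1+p}$ is $\nu$, and $\nu^N$ is its $N$-fold product. We write $\Ent_\mu(f)=\int f\log f\dd\mu-\int f\dd\mu\,\log\int f\dd\mu$. The $\varsigma_i$ are independent uniform signs.

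\section{Two-Stage Least Squares with Two-Layer Networks}\label{sec:2sls}
We observe i.i.d.\ pairs $(\ba_i,\bw_i)_{i\le m}$ in stage I and i.i.d.\ pairs $(\bw_i',\by_i)_{i\le n}$ in stage II. The two samples may overlap. Their empirical inner products are $\langle\cdot,\cdot\rangle_m$ and $\langle\cdot,\cdot\rangle_n$, and $n_*=\min(m,n)$.

\paragraph{Networks.} Let $\phi(\ba,\theta)$ and $\psi(\bw,\theta)$ be treatment and instrument features indexed by $\theta\in[-1,1]^p$.

\begin{ass}[Bounded smooth features]\label{ass:net}
The features take values in $[-1,1]$ and are smooth in $\theta$. Their first and second partial derivatives in $\theta$ are bounded by $L\ge1$.
\end{ass}

All weights pass through the smooth clipping $\chi(t)=\operatorname{erf}(t/\sqrt2)$, which maps a standard Gaussian to the uniform law on $[-1,1]$. For $x=(b,\vartheta)\in\R\times\R^p$ and $X=(x_1,\dots,x_N)$, set
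\[
\Psi(x)=R_x\,\chi(b)\,\phi(\cdot,\chi(\vartheta)),\qquad h_X=\frac1N\sum_{i=1}^N\Psi(x_i).
\]
Instrument networks $g_Z$ are defined in the same way from $\psi$ and a radius $R_z\ge R_x\ge1$. Let
\[
\calH=\Big\{\int\phi(\cdot,\theta)\dd\mu(\theta):\ \mu\text{ a signed measure of total variation at most }1\Big\},
\]
and define $\calG$ from $\psi$. These are the unit Barron balls of the two architectures, and $h_X\in R_x\calH$, $g_Z\in R_z\calG$.

\paragraph{Objectives.} Neural 2SLS minimizes $\|g-\by\|_n^2$ subject to $g$ minimizing $\|g-h\|_m^2$. Define
\begin{align}\label{eq:pen}
I_1(g;h)=\tfrac12\|g\|_m^2-\langle g,h\rangle_m,\qquad
I_2(g;h)=I_1(g;h)+\lambda^{-1}\big(\tfrac12\|g\|_n^2-\langle g,\by\rangle_n\big).
\end{align}
Up to the factor $\lambda$ and an additive constant, the unregularized penalty objective of \cite{chen} is
\begin{align}\label{eq:J}
J(h)=I_2^*(h)-I_1^*(h),\qquad I_j^*(h)=\min_{g\in R_z\calG}I_j(g;h).
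\end{align}
It is a difference of two concave functions. We write $J_{\min}=\min_{R_x\calH}J$. A min--max estimator of the type studied in \cite{dikkala} also has the form \eqref{eq:J}, with
\begin{align}\label{eq:mm}
I_1(g;h)=\tfrac12\|g\|_m^2-\langle g,h\rangle_m+\langle g,\by\rangle_n,\qquad I_2=0 .
\end{align}

\section{Single-Loop Bilevel Langevin Dynamics}\label{sec:alg}
Algorithm~\ref{alg} keeps one \emph{outer} network $h_X$ and two \emph{inner} networks $g_{Z_1},g_{Z_2}$.

\begin{algorithm}[ht]
\caption{Single-loop annealed \FB}\label{alg}
\textbf{Input:} width $N$, final inverse temperature $\beta_*$, number of doublings $S$, phase length $t_*$, step size $\alpha$, step size ratio $\eta$.
\begin{algorithmic}[1]
\State Draw $X,Z_1,Z_2$ independently from $\nu^N$.
\For{$\beta=2^{-S}\beta_*,\ 2^{-S+1}\beta_*,\ \dots,\ \beta_*$}
\For{$t_*/\alpha$ iterations}
\State Draw one observation uniformly from each sample, and form $\hat I_j$, the value of $I_j(g_{Z_j};h_X)$ on these observations.
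\State With fresh standard Gaussian vectors $\xi_0,\xi_1,\xi_2$, update simultaneously
\Statex \hspace{4em}$Z_j\gets Z_j-\alpha\big(Z_j+N\beta\nabla_{Z_j}\hat I_j\big)+\sqrt{2\alpha}\,\xi_j,\qquad j=1,2,$
\Statex \hspace{4em}$X\gets X-\eta\alpha\big(X+N\beta\nabla_X(\hat I_2-\hat I_1)\big)+\sqrt{2\eta\alpha}\,\xi_0.$
\EndFor
\EndFor
\end{algorithmic}
\textbf{Return:} $\hat h=h_X$.
\end{algorithm}

\begin{rem}[Relation to \FB]
For \eqref{eq:pen}, these are the three update rules of \cite{chen} after rescaling the step sizes. The temperature and the weight decay both equal $1/\beta$ in stage I and $\lambda/\beta$ in stage II. We take one inner step per outer step, never restart the inner networks, and anneal. For \eqref{eq:mm}, the network $Z_2$ can be dropped and the algorithm is Langevin descent--ascent.
\end{rem}

\section{Convergence of the Single Loop}\label{sec:conv}
In this section the data are fixed. We regard networks as elements of finite-dimensional Hilbert spaces: $L^2$ of the empirical law of $\ba$, and $L^2$ of the average of the two empirical laws of $\bw$. We allow any inner objectives of the form
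\begin{align}\label{eq:form}
I_j(g;h)=\tfrac12\langle g,Q_jg\rangle-\langle g,M_jh+y_j\rangle,\qquad Q_j\succeq0,\quad\|Q_j\|,\|M_j\|\le K,\quad\|y_j\|\le KR_z,
\end{align}
with $K\ge1$. We also allow any conditionally unbiased gradient estimates such that the partial derivatives of $N\hat I_j$ are bounded by $4KLR_z^2$. If $|Y|\le R_z$, both \eqref{eq:pen} and \eqref{eq:mm} qualify for $K\ge2+2/\lambda$.

Let $C_0$ be a large absolute constant and $\omega>0$ a target accuracy. Fix an integer $\Theta\ge\max\{C_0,p,L,K,1/\omega,R_z^{1/5}\}$ and put
\begin{align}\label{eq:par}
\begin{gathered}
\ell=p\log\Theta,\qquad \mathsf s=\frac1{C_0K\ell},\qquad c=\frac1{8000K},\qquad\beta_*=\frac c\omega,\qquad\Gamma=1+3K\beta_*R_z^2,\\
N=\big\lceil\Gamma^2/c^2+C_0\ell\big\rceil,\qquad S=\lceil\log_2(2400\Gamma)\rceil,\qquad\fL=4pL\Gamma,\qquad D=4\log(700N\fL^{p+2}).
\end{gathered}
\end{align}
Since $C_0\le\Theta$, we have $N,\fL\le\Theta^C$ and $D\le C\ell$ with $C$ independent of $C_0$. The same independence holds for all constants $C$ in the optimization analysis, so $C_0$ can be chosen last. In particular we assume $\mathsf sD\le c$. Note that $e^{C\ell}=\Theta^{Cp}$.

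\begin{ass}[Interior solutions and a one-point inequality]\label{ass:land}
\leavevmode
\begin{enumerate}
\item[(a)] For all $h\in R_x\calH$ and $j=1,2$, we have $\min_{g\in\mathsf sR_z\calG}I_j(g;h)\le I_j^*(h)+\omega$.
\item[(b)] There is $h^\dagger\in\mathsf sR_x\calH$ such that, for all $h\in R_x\calH$ and $g_1,g_2\in R_z\calG$,
\[
J(h)-J_{\min}\le\langle M_1^*g_1-M_2^*g_2,\,h-h^\dagger\rangle+\omega+K\sum_{j=1}^2\big(I_j(g_j;h)-I_j^*(h)\big).
\]
\end{enumerate}
\end{ass}

The vector $M_1^*g_1-M_2^*g_2$ is the functional gradient that the outer update uses. Thus (b) says that the update points towards $h^\dagger$ when the inner networks are nearly optimal. Section~\ref{sec:gen} verifies the assumption for NPIV.

\subsection{Deep wells in a single network}
Consider either architecture, written as $(\Psi,R,\calH)$. Call a smooth function $F$ of the network output \emph{admissible} if $R\|\nabla F\|\le\Gamma$ and $R^2\|\nabla^2F\|\le\Gamma^2$ on $R\calH$. Its Gibbs measure and Dirichlet form are
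\[
\Pi(\mathrm dX)\propto e^{-NF(h_X)}\nu^N(\mathrm dX),\qquad\calE(f)=\int|\nabla f|^2\dd\Pi .
\]
Test functions $f$ lie in $H^1(\Pi)$, and $\|f\|$ is the norm of $L^2(\Pi)$. A neuron moves in the potential $V_X(x)=\langle\nabla F(h_X),\Psi(x)\rangle$. Define
\begin{align*}
\calD&=\{X:\|V_X\|_\infty\ge D+1\},\\
\calT&=\big\{X:\ \#\{i:\langle u,\Psi(x_i)\rangle\ge-1\}<N/4\ \text{ for some $u$ with }\|u\|\le\Gamma/R\big\}.
\end{align*}
On $\calD$ the potential has a deep well. On $\calT$ most neurons lie in the wells of some possible potential. The set $\calT$ does not depend on $F$.

\begin{lem}[Mass at initialization]\label{lem:mass}
We have $\nu^N(\calT)\le e^{-N/32}$. If $F$ is admissible and $h^\dagger\in\mathsf sR\calH$, then $-\frac1N\log\int e^{-NF(h_X)}\dd\nu^N\le F(h^\dagger)+2c$.
\end{lem}

The next inequality replaces the usual uniform log-Sobolev assumption. It says that a law which avoids $\calT$ cannot put mass on $\calD$ without dissipating at a polynomial rate.

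\begin{prop}[Deep wells force dissipation]\label{prop:deep}
If $F$ is admissible, then for all $f$,
\[
\int_\calD f^2\dd\Pi\le\frac{\|f\|^2}{N\fL^2}+e^{C\ell}\calE(f)+\int_\calT f^2\dd\Pi .
\]
\end{prop}
Both results are proved in Section~\ref{sec:p1}.

\subsection{The inner networks}
Write $\E_i$, $\Var_i$ and $\Ent_i$ for the mean, variance and entropy under $\Pi$ given all neurons except the $i$th.

\begin{prop}[Poincar\'e inequality away from $\calT$]\label{prop:inner}
Let $F$ be an admissible convex quadratic with $R^2\|\nabla^2F\|\le\Gamma$. Then for all $f$,
\begin{align}
\Var_\Pi f&\le2\sum_i\E_\Pi\Var_if,\label{eq:tens}\\
\Var_\Pi f&\le e^{C\ell}\Big(\calE(f)+\int_\calT f^2\dd\Pi+\Pi(\calT)\|f\|^2\Big).\label{eq:poinc}
\end{align}
\end{prop}
See Section~\ref{sec:p2} for the proof. There is no $O(1/N)$ error term here, because we compare with the finite-width Gibbs measure and never pass to the mean-field limit. This is why the width need not grow like $e^{C\ell}$.

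\subsection{The outer network}
For the outer network we do not prove mixing. It is enough to bring its law within R\'enyi divergence a small multiple of $N$ of the Gibbs measure.

\begin{prop}[Defective Poincar\'e inequality]\label{prop:outer}
Let $F$ be admissible. Suppose there are $h^\dagger\in\mathsf sR\calH$ and $a\ge0$ such that $F(h)-\min_{R\calH}F\le\langle\nabla F(h),h-h^\dagger\rangle+a$ on $R\calH$. Then every $f\ge0$ with $\int f\dd\Pi\le1$ satisfies
\[
\|f\|^2\le e^{(a+3c)N+1}+e^{C\ell}\Big(\calE(f)+\int_\calT f^2\dd\Pi\Big).
\]
\end{prop}
See Section~\ref{sec:p3} for the proof. Together, the last two propositions control the coupled dynamics.

\begin{theorem}[Convergence in polynomial time]\label{thm:opt}
There are absolute positive integers $C_1,C_2,C_3$ with the following property. Under Assumptions~\ref{ass:net} and~\ref{ass:land}, run Algorithm~\ref{alg} with \eqref{eq:par} and
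\[
\eta=\Theta^{-C_1p},\qquad t_*=\Theta^{C_2p},\qquad\alpha=\Theta^{-C_3p}.
\]
It stops after at most $\Theta^{Cp}$ iterations, and $J(\hat h)-J_{\min}\le80K\omega$ with probability at least $1-1/\Theta$.
\end{theorem}
The proof is in Section~\ref{sec:p4}.

\section{Generalization of the Trained Network}\label{sec:gen}
The next assumption is an approximate, Barron-norm version of the two well-specification assumptions of \cite{chen}. Let $B\ge1$ and $\epsilon\in(0,1]$.

\begin{ass}[Approximate well-specification]\label{ass:stat}
We have $|Y|\le B$. There is $h^\dagger\in B\calH$ with $\|T(h^\dagger-h_\circ)\|_W\le\epsilon$. For every $h\in\calH$ there is $g\in B\calG$ with $\|Th-g\|_W\le\epsilon$.
\end{ass}

The local Rademacher complexity of the instrument class is
\[
\mathfrak R_k(r)=\E\sup_{g\in\calG,\ \|g\|_W\le r}\frac1k\sum_{i=1}^k\varsigma_ig(W_i).
\]

\begin{theorem}[End-to-end bound]\label{thm:main}
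Use \eqref{eq:pen} with any $\lambda>0$, or \eqref{eq:mm} with the convention $\lambda=1$. There is $K$ depending only on $\lambda$ such that the following holds. For $\delta\in(0,1)$ put
\[
\Theta=\lceil C_0KpLBn_*/\delta\rceil,\qquad\ell=p\log\Theta,\qquad R_x=C_0KB\ell,\qquad R_z=2R_x^2 .
\]
Suppose that Assumptions~\ref{ass:net} and~\ref{ass:stat} hold, and that
\begin{align}\label{eq:crit}
\epsilon^2\ge\max\{\mathfrak R_m(\epsilon),\ \mathfrak R_n(\epsilon),\ \ell/n_*\}.
\end{align}
Run Algorithm~\ref{alg} as in Theorem~\ref{thm:opt}, with $\omega=KR_z^2\epsilon^2$. Then the width is at most $C_\lambda(\epsilon^{-4}+\ell)\le C_\lambda n_*^2$, and the number of iterations is at most $\Theta^{Cp}$. With probability at least $1-\delta$ over the data and the algorithm,
\[
\|T(\hat h-h_\circ)\|_W^2\le C_\lambda B^4\ell^4\epsilon^2 .
\]
\end{theorem}

The proof is in Section~\ref{sec:p5}. The bound includes all errors from sampling, optimization, finite width and discrete time. It contains no bias term in $\lambda$, because at the population level the penalty objective is a constant plus $\|T(h-h_\circ)\|_W^2/(2+2\lambda)$, up to approximation error.

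Our first application has standard neurons and an unknown additive first stage.

\begin{cor}[A dimension-free exponent]\label{cor:ridge}
Let $A=\Lambda W+\zeta$ in $\R^d$, where $\zeta$ is independent of $W$ and may depend on $U$. Suppose the entries of $\Lambda,W,\zeta$ lie in $[-1,1]$. For $p=d+1$ and $r\ge1$, take $\phi(\ba,\theta)=\tanh(r\theta^\top(\ba,1))$ and $\psi(\bw,\theta)=\tanh(rp\,\theta^\top(\bw,1))$, so that $L=r^2p^2$. If $h_\circ\in B\calH$, $|Y|\le B$ and $n_*\ge C\ell$, then Theorem~\ref{thm:main} applies with width at most $C_\lambda n_*$ and gives
\[
\|T(\hat h-h_\circ)\|_W^2\le C_\lambda B^4\ell^{9/2}n_*^{-1/2}.
\]
\end{cor}

Our second application has a prescribed degree of ill-posedness $\gamma\ge0$. Let $W$ be uniform on the torus $\R^d/\mathbb Z^d$ and $A=W+\zeta$. The noise $\zeta$ is symmetric and independent of $W$, and its law is unknown. With $\langle k\rangle=\max(1,|k|_\infty)$, assume that $\tau_k=\E\cos(2\pi k^\top\zeta)$ satisfies
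\[
c_0\langle k\rangle^{-\gamma}\le|\tau_k|\le c_0^{-1}\langle k\rangle^{-\gamma},\qquad k\in\mathbb Z^d,
\]
for some $c_0>0$. For $s>0$, the Fourier--Barron ball $\calB^s$ consists of the functions $\sum_k\rho_k\cos(2\pi k^\top\ba+c_k)$ with $\sum_k\langle k\rangle^s|\rho_k|\le1$. Put $\bar s=s+\gamma$.

We use cosine neurons with trainable frequency and phase, interpolated between integer frequencies so that they are periodic. Let $\varpi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_k\varpi(\cdot-k)=1$. For $p=d+1$ and $r=\lceil n^{1/s}\rceil$, set
\[
\phi(\ba,\theta)=\sum_k\varpi(r\theta_{1:d}-k)\,\langle k\rangle^{-s}\cos(2\pi k^\top\ba+\pi\theta_p).
\]
Define $\psi$ by the same formula with $\bar s$ in place of $s$.

An estimator is \emph{linear} if it equals $\sum_{i\le n}\by_i\varphi_i$, where the functions $\varphi_i$ depend only on the observed treatments and instruments. Sieve and kernel 2SLS are linear for every fixed choice of features and regularization.

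\begin{cor}[Optimality and separation from fixed features]\label{cor:fourier}
Let $m\ge n$, let $n$ be large, and put
\[
\kappa=\frac{d+2\bar s}{2d+2\bar s},\qquad\kappa_{\rm lin}=\frac{2\bar s}{d+2\bar s}.
\]
Suprema below are over $h_\circ\in\calB^s$ and laws satisfying \eqref{eq:npiv} with $|Y|\le2$. Constants depend on $d,s,\gamma,c_0,\lambda$.
\begin{enumerate}
\item With $n^{O(1)}$ iterations, Algorithm~\ref{alg} achieves
\[
\sup\E\|T(\hat h-h_\circ)\|_W^2\lesssim n^{-\kappa}\log^5n,\qquad\sup\E\|\hat h-h_\circ\|_A^2\lesssim n^{-\kappa s/\bar s}\log^5n .
\]
\item Every estimator $\tilde h$ satisfies $\sup\E\|T(\tilde h-h_\circ)\|_W^2\gtrsim n^{-\kappa}$.
\item Every linear estimator $\tilde h$ satisfies
\[
\sup\E\|T(\tilde h-h_\circ)\|_W^2\gtrsim n^{-\kappa_{\rm lin}},\qquad\sup\E\|\tilde h-h_\circ\|_A^2\gtrsim n^{-\kappa_{\rm lin}s/\bar s}.
\]
\end{enumerate}
The lower bounds hold even if $T$ is known.
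\end{cor}

Both corollaries are proved in Section~\ref{sec:p6}. We have $\kappa>\kappa_{\rm lin}$ in every dimension. Moreover $\kappa>1/2$, whereas $\kappa_{\rm lin}\to0$ as $d\to\infty$.

\begin{rem}[The exponent must grow linearly in $p$]
Let the input spaces be single points, $\psi=1$ and $Y=h_\circ=\rho^2$, where $1/\rho=\lceil n^{1/10}\rceil$. Divide $[-1,1]^p$ into $\rho^{-p}$ equal cubes, and let $\phi$ be a product bump of height $\rho^2$ inside a random one of them. Our assumptions hold with $B=1$ and $L\le C$. Consider an algorithm that evaluates $\phi$ and its derivatives at $Q$ points and returns a network of width $N$. With probability at least $1-(Q+N)\rho^p$ the network is zero, and its squared error is then $\rho^4\asymp n^{-2/5}$. So $n^{\Omega(p)}$ operations are necessary for Theorem~\ref{thm:main} under this form of access to the features.
\end{rem}

\begin{rem}[Offline policy evaluation]
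Let $W$ be a state--action pair, $W'$ its successor under the target policy, $A=(W,W')$, and $Y$ the reward. For a discount factor $\varrho$ and a feature $q$, take $\phi(A,\theta)=\frac12\big(q(W,\theta)-\varrho\,q(W',\theta)\big)$. Then $X$ parameterizes a two-layer $Q$-function, and Theorem~\ref{thm:main} bounds its mean squared Bellman residual. Assumption~\ref{ass:stat} becomes approximate realizability and Bellman completeness.
\end{rem}

\section{Conclusion}\label{sec:concl}
Simultaneous noisy gradient training of finite two-layer networks attains the statistical benefit of learned features in 2SLS, in time polynomial in the sample size.

The result has four limitations. (i) The time is exponential in $p$, and the step sizes in the proof are far smaller than practical ones. (ii) The proof uses annealing, separated learning rates, and radii that exceed the norms of the solutions by a factor of order $\ell$. We do not know which of these are necessary. (iii) The tuning depends on $B$ and $\epsilon$, and the features in Corollary~\ref{cor:fourier} depend on $s$ and $\gamma$. (iv) Minimax optimality is proved for the projected error. For $\gamma>0$ we do not claim that the $L^2(P_A)$ rate is optimal.

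\section{Proofs}\label{sec:proofs}
We use the following standard facts \cite{bgl,blm}.
\begin{itemize}
\item[(F1)] If $\pi\propto e^{-V}\nu$ and $o=\sup V-\inf V$, then $\Var_\pi f\le e^{o}\int|\nabla f|^2\dd\pi$ and $\Ent_\pi f^2\le2e^{o}\int|\nabla f|^2\dd\pi$.
\item[(F2)] If $P_i$ is the law of the $i$th neuron under $P$ given the others, then $\kl(P,\nu^N)\le\sum_i\E_P\kl(P_i,\nu)$.
\item[(F3)] For bounded $H$, $-\log\int e^{-H}\dd\mu=\min_P\{\E_PH+\kl(P,\mu)\}$, and the minimizer is $P\propto e^{-H}\mu$.
\item[(F4)] Let $\Upsilon=\sup_f|(P_k-P)f|$, where $P_k$ is an empirical measure of size $k$ and the supremum is over a class with $|f|\le1$ and $Pf^2\le r^2$. Then $\Upsilon\le2\E\Upsilon+Cr\sqrt{u/k}+Cu/k$ with probability at least $1-e^{-u}$.
\end{itemize}

\subsection{Proofs in Section~\ref{sec:conv}}
Every Gibbs measure below has a density bounded above and below with respect to a Gaussian. By approximation, it suffices to prove the functional inequalities for smooth bounded $f$ with bounded gradient.

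\subsubsection{Proofs of Lemma~\ref{lem:mass} and Proposition~\ref{prop:deep}}\label{sec:p1}
\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $r(t)=\min\{1,(1+t)_+\}$. Since $\Psi$ is odd in $b$, we have $\int r(\langle u,\Psi\rangle)\dd\nu\ge1/2$ for every $u$. Hence on $\calT$,
\[
\Upsilon(X):=\sup_{\|u\|\le\Gamma/R}\Big\{\int r(\langle u,\Psi\rangle)\dd\nu-\frac1N\sum_ir(\langle u,\Psi(x_i)\rangle)\Big\}\ge\frac14 .
\]
Symmetrization and contraction give $\E_{\nu^N}\Upsilon\le2\Gamma/\sqrt N\le1/8$. The bounded differences inequality now gives $\nu^N(\calT)\le e^{-N/32}$.

For the second claim, write $h^\dagger=\mathsf sR\,\E[\sigma\phi(\cdot,\theta)]$ for a random pair $(\sigma,\theta)\in\{\pm1\}\times[-1,1]^p$. Put $\rho=1/(pL\Gamma)$. Define a law $\mu'$ of $(b,\vartheta)$ as follows. Given $(\sigma,\theta)$, let $\chi(b)$ be uniform on $\sigma[0,1]$, and independently let $\chi(\vartheta)$ be uniform on $(1-\rho)\theta+\rho[-1,1]^p$. Then $\mathrm d\mu'/\mathrm d\nu\le2\rho^{-p}$. The mixture $\mu=(1-2\mathsf s)\nu+2\mathsf s\mu'$ satisfies
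\[
\kl(\mu,\nu)\le2\mathsf s\log(2\rho^{-p}),\qquad\|\E_\mu\Psi-h^\dagger\|\le\frac{2\mathsf sR}\Gamma,\qquad\E_{\mu^N}\|h_X-\E_\mu\Psi\|\le\frac R{\sqrt N}.
\]
Since $F$ is $(\Gamma/R)$-Lipschitz on $R\calH$, (F3) with $P=\mu^N$ bounds the quantity in the lemma by
\[
F(h^\dagger)+\Gamma/\sqrt N+2\mathsf s\log(2e\rho^{-p})\le F(h^\dagger)+c+\mathsf sD\le F(h^\dagger)+2c.\qedhere
\]
\end{proof}

Proposition~\ref{prop:deep} rests on an inequality for one neuron.

\begin{lem}\label{lem:one}
Let $V=\langle u,\Psi\rangle$ with $\|u\|\le\Gamma/R$ and $\|V\|_\infty\ge D$. Then for all $f$ on $\R^{1+p}$,
\[
\int_{\{V\ge-2\}}f^2e^{-V}\dd\nu\le2e^2\fL^p\Big(4e^{-D/4}\int f^2e^{-V}\dd\nu+120\,\Gamma\int|\nabla f|^2e^{-V}\dd\nu\Big).
\]
\end{lem}
\begin{proof}
Write $V=\chi(b)v(\chi(\vartheta))$. Then $|v|\le\Gamma$, and $v$ is $pL\Gamma$-Lipschitz for the sup norm. Put $\mathsf w=\min(1,e^{-V})$ and $\mathcal I=\int|\nabla f|^2\mathsf w\dd\nu$.

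\emph{Step 1: a Poincar\'e inequality for $\mathsf w\nu$.} Fix $\vartheta$. On each half-line, $\mathsf w$ is non-increasing in $|b|$. Let $\varphi$ be the standard normal density. Since $(f(b)-f(0))^2\le b\int_0^b(\partial_bf)^2$ and $\int_t^\infty b\,\mathsf w(b)\varphi(b)\dd b\le\mathsf w(t)\varphi(t)$, we get
\[
\int_0^\infty(f(b)-f(0))^2\mathsf w\varphi\dd b\le\int_0^\infty(\partial_bf)^2\mathsf w\varphi\dd b .
\]
The same holds for $b<0$. So $f_0(\vartheta)=f(0,\vartheta)$ satisfies $\int(f-f_0)^2\mathsf w\dd\nu\le\int(\partial_bf)^2\mathsf w\dd\nu$.

The strip $|b|\le1/\Gamma$ has Gaussian mass at least $1/(2\Gamma)$, and $\mathsf w\ge1/e$ on it. Let $f_1(\vartheta)$ be the conditional mean of $f$ over $b$ in the strip, and let $f_2=\int f_1\dd\nu$. Jensen's inequality with the last bound, and the Gaussian Poincar\'e inequality in $\vartheta$, give
\[
\int(f_0-f_1)^2\dd\nu\le2e\Gamma\int(\partial_bf)^2\mathsf w\dd\nu,\qquad\int(f_1-f_2)^2\dd\nu\le2e\Gamma\int|\nabla_\vartheta f|^2\mathsf w\dd\nu .
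\]
Therefore
\begin{align}\label{eq:wp}
\int(f-f_2)^2\mathsf w\dd\nu\le3(1+2e\Gamma)\,\mathcal I\le20\Gamma\,\mathcal I .
\end{align}

\emph{Step 2: the well makes $f_2$ small.} Within distance $1/(pL\Gamma)$ of a maximizer of $|v|$ we have $|v|\ge D-1\ge D/2$. With probability $1/4$, $\chi(b)$ has the opposite sign to $v$ and modulus at least $1/2$. Thus $\Omega=\{V\le-D/4\}$ satisfies $\nu(\Omega)\ge\frac14(2pL\Gamma)^{-p}\ge\frac12\fL^{-p}$. On $\Omega$ we have $\mathsf w=1\le e^{-D/4}e^{-V}$, so \eqref{eq:wp} gives
\[
f_2^2\,\nu(\Omega)\le2e^{-D/4}\int f^2e^{-V}\dd\nu+40\Gamma\,\mathcal I .
\]
By \eqref{eq:wp} again, $\int f^2\mathsf w\dd\nu\le2f_2^2+40\Gamma\,\mathcal I$. To conclude, use $e^{-V}\le e^2\mathsf w$ on $\{V\ge-2\}$ and $\mathsf w\le e^{-V}$ everywhere.
\end{proof}

We need some notation for conditional laws. Let $h_{-i}=h_X-\Psi(x_i)/N$, which lies in $R\calH$, and set
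\[
V_i(x)=\langle\nabla F(h_{-i}),\Psi(x)\rangle,\qquad\tilde V_i(x)=N\big[F(h_{-i}+\Psi(x)/N)-F(h_{-i})\big].
\]
Neither function depends on $x_i$. Under $\Pi$, the conditional law of $x_i$ is $\pi_i\propto e^{-\tilde V_i}\nu$. Admissibility gives
\begin{align}\label{eq:loo}
|\tilde V_i-V_i|\le\frac{\Gamma^2}{2N},\qquad|V_i-V_X|\le\frac{\Gamma^2}N\le1,\qquad|\tilde V_i|\le\Gamma,\qquad|\nabla\tilde V_i|^2\le\Gamma^2(1+pL^2).
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Outside $\calT$, at least $N/4$ indices satisfy $V_X(x_i)\ge-1$. By \eqref{eq:loo},
\[
\mathbf 1_{\calD\setminus\calT}\le\frac4N\sum_i\mathbf 1\{\|V_i\|_\infty\ge D\}\,\mathbf 1\{V_i(x_i)\ge-2\}.
\]
Multiply by $f^2$ and integrate. In the $i$th term, condition on the other neurons and apply Lemma~\ref{lem:one} to $V_i$. Replacing the weight $e^{-V_i}$ by $e^{-\tilde V_i}$ on both sides costs a factor of at most $e$. Hence
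\[
\int_{\calD\setminus\calT}f^2\dd\Pi\le32e^3\fL^pe^{-D/4}\|f\|^2+\frac{960e^3\fL^p\Gamma}N\,\calE(f).
\]
Since $32e^3<700$, the claim follows from the choice of $D$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:inner}}\label{sec:p2}
\emph{Tensorization.} Put $\Phi=(\nabla^2F/N)^{1/2}\Psi$, so that $\|\Phi\|^2\le\tau:=\Gamma/N$. Then $NF(h_X)$ equals $\sum_{i<j}\langle\Phi(x_i),\Phi(x_j)\rangle$ plus one-neuron terms. Both $\tau$ and $N\tau^2$ are at most $c^2$.

Draw $X\sim\Pi$. Given $X$, draw $x_i'\sim\pi_i$ independently for each $i$. Let $\Delta_i$ be $f(X)$ minus the value of $f$ after $x_i$ is replaced by $x_i'$. The orthogonal projections $\mathsf Q_i=\mathrm{Id}-\E_i$ satisfy
\[
\E\Delta_i^2=2\|\mathsf Q_if\|^2,\qquad\E\Delta_i\Delta_j=\langle\mathsf Q_if,\mathsf Q_jf\rangle\quad(i\ne j).
\]

Fix $i\ne j$ and condition on the remaining neurons. The pair $(x,y)=(x_i,x_j)$ has law proportional to $k(x,y)\mu(\mathrm dx)\mu(\mathrm dy)$, where $k(x,y)=e^{-\langle\Phi(x),\Phi(y)\rangle}$ and $\mu$ is a probability measure. Let $\mathsf z(y)=\int k(x,y)\mu(\mathrm dx)$ and $\bar\Phi=\int\Phi\dd\mu$. The quadruple $(x,y,x',y')=(x_i,x_j,x_i',x_j')$ has $\mu^4$-density proportional to $k(x,y)k(x',y)k(x,y')/(\mathsf z(x)\mathsf z(y))$. After multiplication by
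\[
\mathsf r=\frac{k(x',y')\,e^{-\|\bar\Phi\|^2}}{\mathsf z(x')\,\mathsf z(y')},
\]
this density is invariant under each of the swaps $x\leftrightarrow x'$ and $y\leftrightarrow y'$. Averaging over the swaps gives
\begin{align}\label{eq:boch}
\E[\mathsf r\Delta_i\Delta_j]=\tfrac14\E\Big[\mathsf r\big(f(x,y)-f(x',y)-f(x,y')+f(x',y')\big)^2\Big]\ge0 .
\end{align}
Hoeffding's lemma gives $|\log\mathsf z(y)+\langle\bar\Phi,\Phi(y)\rangle|\le\tau^2/2$, and therefore
\[
\big|\log\mathsf r+\langle\Phi(x')-\bar\Phi,\Phi(y')-\bar\Phi\rangle\big|\le\tau^2,\qquad|\log\mathsf r|\le5\tau .
\]
Also $\|\int\Phi\dd\pi_i-\bar\Phi\|\le\sqrt\tau(e^{2\tau}-1)\le3\tau^{3/2}$, and likewise for $j$. The vectors $u_i=\Phi(x_i')-\int\Phi\dd\pi_i$, which do not depend on the choice of the pair, thus satisfy
\[
\big|1-\mathsf r-\langle u_i,u_j\rangle\big|\le40\tau^2,\qquad\|u_i\|^2\le4\tau .
\]
By \eqref{eq:boch}, $\E\Delta_i\Delta_j\ge\E\langle\Delta_iu_i,\Delta_ju_j\rangle-40\tau^2\E|\Delta_i\Delta_j|$. Sum over $i\ne j$ and use $\|\sum_i\Delta_iu_i\|^2\ge0$:
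\[
\sum_{i\ne j}\langle\mathsf Q_if,\mathsf Q_jf\rangle\ge-(4\tau+40N\tau^2)\sum_i\E\Delta_i^2\ge-\tfrac12\sum_i\|\mathsf Q_if\|^2 .
\]
So the positive operator $\mathsf Q=\sum_i\mathsf Q_i$ satisfies $\mathsf Q^2\succeq\frac12\mathsf Q$. Its kernel consists of the constants, and \eqref{eq:tens} follows from the spectral theorem.

\emph{The Poincar\'e inequality.} Let $f_0=f-\E_\Pi f$. If $\|V_i\|_\infty\le D+2$, then (F1) gives $\Var_if\le e^{2D+5}\E_i|\nabla_if|^2$. Otherwise $X\in\calD$ for every value of $x_i$, and $\Var_if\le\E_i[f_0^2\mathbf 1_\calD]$. By \eqref{eq:tens} and Proposition~\ref{prop:deep},
\[
\|f_0\|^2\le2e^{2D+5}\calE(f)+2N\int_\calD f_0^2\dd\Pi\le\frac2{\fL^2}\|f_0\|^2+e^{C\ell}\Big(\calE(f)+\int_\calT f_0^2\dd\Pi\Big).
\]
Absorb the first term and use $f_0^2\le2f^2+2\|f\|^2$. This proves \eqref{eq:poinc}.\qed

\subsubsection{Proof of Proposition~\ref{prop:outer}}\label{sec:p3}
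We first prove that, for all $f$,
\begin{align}\label{eq:dlsi}
\Ent_\Pi f^2\le(a+3c)N\|f\|^2+e^{C\ell}\Big(\calE(f)+\int_\calT f^2\dd\Pi\Big).
\end{align}
Normalize $\|f\|=1$ and let $P=f^2\Pi$. Since $\int V_i\dd\nu=0$, Jensen's inequality and \eqref{eq:loo} give $\log\frac{\mathrm d\pi_i}{\mathrm d\nu}(x_i)\le-V_X(x_i)+2\Gamma^2/N$. Moreover $\sum_iV_X(x_i)=N\langle\nabla F(h_X),h_X\rangle$. Hence (F2) yields
\[
\kl(P,\nu^N)\le\sum_i\E_\Pi\Ent_if^2-N\,\E_P\langle\nabla F(h_X),h_X\rangle+2\Gamma^2 .
\]
We also have $\Ent_\Pi f^2=\kl(P,\Pi)\le\kl(P,\nu^N)+N\,\E_P[F(h_X)-\min F]$. The hypothesis on $F$ now gives
\begin{align}\label{eq:mid}
\Ent_\Pi f^2\le\sum_i\E_\Pi\Ent_if^2+2\Gamma^2+aN-N\,\E_P\langle\nabla F(h_X),h^\dagger\rangle .
\end{align}
For the last term, $|\langle\nabla F(h_X),h^\dagger\rangle|\le\mathsf s\|V_X\|_\infty\le2c+\Gamma\mathbf 1_\calD$.

For the first term, if $\|V_i\|_\infty\le D+2$ then (F1) gives $\Ent_if^2\le2e^{2D+5}\E_i|\nabla_if|^2$. Otherwise $X\in\calD$ for every $x_i$. In that case use $\kl(P_i,\pi_i)\le\kl(P_i,\nu)+2\Gamma$, and apply the Gaussian log-Sobolev inequality to $fe^{-\tilde V_i/2}$. By \eqref{eq:loo},
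\[
\Ent_if^2\le4\,\E_i|\nabla_if|^2+\big(\Gamma^2(1+pL^2)+2\Gamma\big)\,\E_i[f^2\mathbf 1_\calD].
\]
Substituting in \eqref{eq:mid}, we obtain
\[
\Ent_\Pi f^2\le e^{C\ell}\calE(f)+(a+2c)N+2\Gamma^2+N\fL^2\int_\calD f^2\dd\Pi .
\]
Proposition~\ref{prop:deep} and $2\Gamma^2+1\le cN$ give \eqref{eq:dlsi}.

Now let $f\ge0$ be nonzero with $\int f\dd\Pi\le1$, and let $P=f^2\Pi/\|f\|^2$. Jensen's inequality gives $\E_P\log f\ge-\log\E_P[1/f]\ge\log\|f\|^2$. Hence $\Ent_\Pi f^2\ge\|f\|^2\log\|f\|^2$. If $\log\|f\|^2\ge(a+3c)N+1$, the claim follows from \eqref{eq:dlsi}. Otherwise it is immediate.\qed

\subsubsection{Proof of Theorem~\ref{thm:opt}}\label{sec:p4}
Put $c_1=1/400$. Steps 1--3 concern a fixed $\beta\le\beta_*$.

\medskip\noindent\emph{Step 1: a reference measure.} Define
\[
I_{j,\beta}(h)=-\frac1{N\beta}\log\int e^{-N\beta I_j(g_Z;h)}\nu^N(\mathrm dZ),\qquad\Pi_{j,h}(\mathrm dZ)=e^{-N\beta(I_j(g_Z;h)-I_{j,\beta}(h))}\nu^N(\mathrm dZ).
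\]
For $h\in R_x\calH$, the function $\beta I_j(\cdot\,;h)$ meets the hypotheses of Proposition~\ref{prop:inner}. By (F3), Lemma~\ref{lem:mass} and Assumption~\ref{ass:land}(a),
\begin{align}\label{eq:soft}
I_j^*(h)\le\E_{\Pi_{j,h}}I_j(g_Z;h)\le I_{j,\beta}(h)\le I_j^*(h)+3c/\beta .
\end{align}
In particular, $\Pi_{j,h}(\calT)\le e^{3cN}\nu^N(\calT)\le e^{-N/64}$.

Let $F=\beta(I_{2,\beta}-I_{1,\beta})$, so that $|F-\beta J|\le3c$. Differentiating,
\[
\nabla I_{j,\beta}=-M_j^*\,\E_{\Pi_{j,h}}g_Z,\qquad\nabla^2I_{j,\beta}=-N\beta\,M_j^*\operatorname{Cov}_{\Pi_{j,h}}(g_Z)M_j .
\]
Inequality \eqref{eq:tens}, applied to $\langle u,g_Z\rangle$, gives $\|\operatorname{Cov}(g_Z)\|\le2R_z^2/N$. Hence $R_x\|\nabla F\|\le2K\beta R_z^2$ and $R_x^2\|\nabla^2F\|\le4K^2\beta^2R_z^4$, so $F$ is admissible. Average Assumption~\ref{ass:land}(b) over $\Pi_{1,h}\otimes\Pi_{2,h}$ and use \eqref{eq:soft}:
\[
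F(h)-\min F\le\beta(J(h)-J_{\min})+6c\le\langle\nabla F(h),h-h^\dagger\rangle+13Kc .
\]
So Proposition~\ref{prop:outer} applies to the Gibbs measure $\Pi$ of $F$, with $a+3c\le16Kc=1/500$. Put $\mathsf A=e^{N/500+1}$. Since $N\ge8000^2$, we have $4\mathsf A+1\le e^{c_1N}$.

The reference measure and the total optimality gap are
\[
\bar\Pi_\beta=\Pi(\mathrm dX)\,\Pi_{1,h_X}(\mathrm dZ_1)\,\Pi_{2,h_X}(\mathrm dZ_2),\qquad G=J(h_X)-J_{\min}+\sum_j\big(I_j(g_{Z_j};h_X)-I_j^*(h_X)\big).
\]
Assumption~\ref{ass:land}(b), at $h=h^\dagger$ with optimal $g_j$, gives $J(h^\dagger)\le J_{\min}+\omega$. By Lemma~\ref{lem:mass}, the quantity $-\frac1N\log\int e^{-NF}\dd\nu^N-\beta J_{\min}$ therefore lies in $[-3c,6c]$. Together with \eqref{eq:soft}, this shows
\begin{align}\label{eq:dens}
\Big|\frac1N\log\frac{\mathrm d\bar\Pi_\beta}{\mathrm d\nu^{3N}}+\beta G\Big|\le15c\le c_1 .
\end{align}

\medskip\noindent\emph{Step 2: joint inequalities.} Norms now refer to $L^2(\bar\Pi_\beta)$. Let $f\ge0$ with $\int f\dd\bar\Pi_\beta\le1$. Write $\bar f=\E[f\mid X]$ and $f^\perp=f-\bar f$. Let $\mathsf k\in\{0,1,2,3\}$ count the networks that lie in their respective sets $\calT$, and put
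\[
\calE_x=\|\nabla_Xf\|^2,\qquad\calE_z=\|\nabla_{Z_1}f\|^2+\|\nabla_{Z_2}f\|^2,\qquad\calK=\int\mathsf kf^2\dd\bar\Pi_\beta .
\]
We claim that for some $\sP=e^{C\ell}$,
\begin{align}
\|f^\perp\|^2&\le\sP\big(\calE_z+\calK+e^{-N/64}\|f\|^2\big),\label{eq:j1}\\
\|f\|^2&\le2\mathsf A+\sP(\calE_x+\calE_z+\calK).\label{eq:j2}
\end{align}
Given $X$, the inner networks are independent. So \eqref{eq:j1} follows from \eqref{eq:poinc} and the Efron--Stein inequality.

Let $\pi^{(j)}$ be the Lebesgue density of $\Pi_{j,h_X}$. Then
\[
\nabla\bar f=\E[\nabla_Xf\mid X]+\E\big[f^\perp\nabla_X\log(\pi^{(1)}\pi^{(2)})\mid X\big],\qquad|\nabla_X\log\pi^{(j)}|\le\Theta^C .
\]
Proposition~\ref{prop:outer} applied to $\bar f$ gives $\|\bar f\|^2\le\mathsf A+e^{C\ell}(\calE_x+\|f^\perp\|^2+\calK)$. Add $\|f^\perp\|^2$ and use \eqref{eq:j1}. The resulting term $e^{C\ell-N/64}\|f\|^2$ is at most $\|f\|^2/2$, because $N\ge C_0\ell$. This proves \eqref{eq:j2}, after enlarging $\sP$.

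\medskip\noindent\emph{Step 3: dissipation in continuous time.} Consider the diffusion obtained from Algorithm~\ref{alg} by using full gradients and letting $\alpha\to0$. With $\bar\pi$ the Lebesgue density of $\bar\Pi_\beta$, it reads
\[
\mathrm dZ_j=\nabla_{Z_j}\log\bar\pi\dd t+\sqrt2\dd B_j,\qquad\mathrm dX=\eta(\nabla_X\log\bar\pi+\mathsf b)\dd t+\sqrt{2\eta}\dd B_0,
\]
where $\mathsf b=-2\nabla_X\log\pi^{(1)}$. Indeed,
\[
\nabla_X\log\bar\pi=-X-N\beta\nabla_X(I_2+I_1-2I_{1,\beta}),\qquad\mathsf b=2N\beta\nabla_X(I_1-I_{1,\beta}).
\]
The field $\mathsf b$ is the only non-reversible part of the dynamics. Put $\mathsf d=\bar\pi^{-1}\operatorname{div}_X(\bar\pi\mathsf b)$. Since $\int\bar\pi\mathsf b\dd Z_1\mathrm dZ_2=0$ for every $X$, we have $\E[\mathsf d\mid X]=0$. We also have $|\mathsf d|\le\Theta^C$. This follows from Assumption~\ref{ass:net} and the bounds in Step 1; the term $\mathsf b\cdot X$ is bounded because $t\chi'(t)$ is. We may assume $|\mathsf d|\le\sP$.

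Kill the diffusion at rate $\mathsf k$, and let $f=f_t$ be the $\bar\Pi_\beta$-density of the surviving mass. The generator is a symmetric diffusion operator plus a bounded drift and a bounded potential. Its form is thus closed and sectorial on $H^1(\bar\Pi_\beta)$. If $f_0\in L^2$, then $f_t\in H^1$ for $t>0$, and integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\|f\|^2=-2\eta\calE_x-2\calE_z-2\calK-\eta\int f^2\mathsf d\dd\bar\Pi_\beta .
\]
Because $\E[\mathsf d\mid X]=0$, we may replace $f^2$ by $f^2-\bar f^2$ in the last integral. By \eqref{eq:j1} and $N\ge C_0\ell$,
\[
\Big|\int f^2\mathsf d\dd\bar\Pi_\beta\Big|\le2\sP\|f\|\,\|f^\perp\|\le\frac{\|f\|^2}{4\sP}+4\sP^3\|f^\perp\|^2\le\frac{\|f\|^2}{2\sP}+4\sP^4(\calE_z+\calK).
\]
Choose $C_1$ so that $\eta\le1/(4\sP^4)$. Then \eqref{eq:j2} yields
\[
\frac{\mathrm d}{\mathrm dt}\|f\|^2\le-\eta(\calE_x+\calE_z+\calK)+\frac\eta{2\sP}\|f\|^2\le-\frac\eta{2\sP}\big(\|f\|^2-4\mathsf A\big),
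\]
and so
\begin{align}\label{eq:decay}
\|f_t\|^2\le4\mathsf A+e^{-\eta t/(2\sP)}\|f_0\|^2 .
\end{align}

\medskip\noindent\emph{Step 4: annealing.} Choose $C_2$ so that $t_*\ge2\sP N/\eta$. Run the killed diffusion through all phases. At the end of each phase, also kill it if $\beta G>4c_1$. We show by induction that every phase starts with $\|f_0\|^2\le e^{7c_1N}$.

By \eqref{eq:form}, $0\le G\le16KR_z^2$ everywhere. So $\beta G\le c_1$ in the first phase, by the choice of $S$. Then \eqref{eq:dens} gives $f_0\le e^{2c_1N}$, as required.

Suppose that a phase starts with $\|f_0\|^2\le e^{7c_1N}$. By \eqref{eq:decay}, $\|f_t\|^2\le e^{8c_1N}$ throughout, and $\|f_{t_*}\|^2\le4\mathsf A+1\le e^{c_1N}$. By \eqref{eq:dens} and Lemma~\ref{lem:mass}, $\|\mathsf k\|\le3e^{c_1N/2-N/64}$. During the phase, mass is therefore lost at rate
\[
\int\mathsf kf_t\dd\bar\Pi_\beta\le3e^{(9c_1/2-1/64)N}\le3e^{-c_1N}.
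\]
By \eqref{eq:dens}, $\bar\Pi_\beta(\beta G>4c_1)\le e^{-3c_1N}$. By Cauchy--Schwarz, the killing at the end of the phase removes mass at most $e^{-c_1N}$. If another phase follows, \eqref{eq:dens} gives $\mathrm d\bar\Pi_\beta/\mathrm d\bar\Pi_{2\beta}\le e^{6c_1N}$ on $\{\beta G\le4c_1\}$. The next phase thus starts with squared norm at most $e^{7c_1N}$, which completes the induction.

The total mass killed is at most $(S+1)(3t_*+1)e^{-c_1N}\le1/(2\Theta)$, because $N\ge C_0\ell$. So with probability at least $1-1/(2\Theta)$, the diffusion without killing ends with
\[
J(h_X)-J_{\min}\le G\le4c_1/\beta_*=80K\omega .
\]

\medskip\noindent\emph{Step 5: discrete time and stochastic gradients.} Write $\Xi=(X,Z_1,Z_2)$, $\mathsf H=\operatorname{diag}(\eta\,\mathrm{Id},\mathrm{Id},\mathrm{Id})$ and $\bar t=(S+1)t_*$. The drift is $-\mathsf H(\Xi+\mathsf g(\Xi))$, where $\mathsf g$ is bounded by $\Theta^C$ and is $\Theta^C$-Lipschitz.

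An iterate of the full-gradient Euler scheme is the sum of a centered Gaussian vector with coordinate variances at most $2$ and a vector of norm at most $\Theta^C$. Within one step, the continuous interpolation of the scheme therefore moves by at most $\alpha\Theta^C$ in mean square. By Girsanov's theorem, as in \cite{dalalyan}, the KL divergence of its path law from that of the diffusion is at most $\bar t\alpha\Theta^C$.

Next compare one step that uses a stochastic gradient $\hat{\mathsf g}$ with one Euler step from the same point. After an affine change of variables, their laws are $\E_u\,\mathcal N(u,\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id})$, where $u=(\alpha\mathsf H/2)^{1/2}(\mathsf g-\hat{\mathsf g})$. This vector is centered, and $|u|^2\le\alpha\Theta^C\le1$ for $C_3$ large. With $u'$ an independent copy, the $\chi^2$ divergence equals
\[
\E e^{u\cdot u'}-1\le\E(u\cdot u')^2\le\alpha^2\Theta^C .
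\]
By the chain rule, the KL divergence between the two chains is at most $\bar t\alpha\Theta^C$.

Apply Pinsker's inequality to both comparisons. For $C_3$ large, the final state of Algorithm~\ref{alg} is within $1/(2\Theta)$ in total variation of the final state of the diffusion. The number of iterations is $\bar t/\alpha\le\Theta^{Cp}$.\qed

\subsection{Proofs in Section~\ref{sec:gen}}
\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:p5}
\begin{lem}\label{lem:conc}
With probability at least $1-1/\Theta$, for all $g\in\calG$,
\[
\big|\langle g,f\rangle_k-\E[gf]\big|\le C\epsilon(\|g\|_W+\epsilon).
\]
This holds simultaneously for all $f\in\calG\cup\calH$ in stage I ($k=m$) and all $f\in\calG\cup\{Y/B\}$ in stage II ($k=n$).
\end{lem}
\begin{proof}
Fix $f$ and $r\ge\epsilon$. Since $\calG$ is convex and symmetric, $\mathfrak R_k(r)\le(r/\epsilon)\mathfrak R_k(\epsilon)\le r\epsilon$. By symmetrization, contraction and (F4) with $u=5k\epsilon^2\ge5\ell$, the supremum of the left side over $\|g\|_W\le r$ is at most $Cr\epsilon$, except with probability $e^{-5\ell}$.

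Each family of features has an $\epsilon^2$-net in the sup norm of size at most $(3pLn_*)^p\le e^\ell$. Take a union bound over the two samples, the radii $r=2^i\epsilon\le2$, and $f$ in the nets or $f=Y/B$. This gives the claim when $f$ is any feature or $Y/B$. The expression inside the absolute value is linear in $f$, so the claim extends to $\calG$ and $\calH$.
\end{proof}

We verify Assumption~\ref{ass:land} on this event. Put $\rho=R_z\epsilon$. For a function $v$ of $W$, write $a\approx_vb$ if $|a-b|\le C_\lambda\rho(\|v\|_W+\rho)$. The constants $C_\lambda$ in this verification do not depend on $K$ or on the radii.

For each $h\in R_x\calH$ choose $u^h\in BR_x\calG$ with $\|Th-u^h\|_W\le R_x\epsilon$. Put $u^\dagger=u^{h^\dagger}$ and $\Delta=u^h-u^\dagger$. Then $\|u^\dagger-Th_\circ\|_W\le\rho$. Lemma~\ref{lem:conc} and \eqref{eq:npiv} give, for $v,g\in2R_z\calG$ and either sample,
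\begin{align}\label{eq:rules}
\langle v,g\rangle_k\approx_v\langle v,g\rangle_W,\qquad\langle v,h\rangle_m\approx_v\langle v,u^h\rangle_W,\qquad\langle v,\by\rangle_n\approx_v\langle v,u^\dagger\rangle_W .
\end{align}

\emph{The inner problems.} Consider \eqref{eq:pen}, and let
\[
g_1^h=u^h,\qquad g_2^h=u^\dagger+\frac\lambda{1+\lambda}\Delta,\qquad a_1=1,\qquad a_2=\frac{1+\lambda}\lambda .
\]
Both functions lie in $BR_x\calG\subset\mathsf sR_z\calG$. Expand $I_j$ around $g_j^h$ and apply \eqref{eq:rules}. The population linear terms vanish, since $g_1^h-u^h=0$ and $(g_2^h-u^h)+\lambda^{-1}(g_2^h-u^\dagger)=0$. So whenever $g=g_j^h+v\in R_z\calG$,
\begin{align}\label{eq:quad}
I_j(g;h)-I_j(g_j^h;h)\approx_v\frac{a_j}2\|v\|_W^2 .
\end{align}
By Young's inequality, this implies
\begin{align}\label{eq:grow}
0\le I_j(g_j^h;h)-I_j^*(h)\le C_\lambda\rho^2,\qquad\|g-g_j^h\|_W^2\le C_\lambda\big(I_j(g;h)-I_j^*(h)+\rho^2\big).
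\end{align}

\emph{The outer objective.} The number $J_0=I_2(u^\dagger;h)-I_1(u^\dagger;h)$ does not depend on $h$. Put $\mu=1/(1+\lambda)$. Apply \eqref{eq:quad} with $g=u^\dagger$ for $j=1,2$, subtract, and use \eqref{eq:grow}. This gives
\[
J(h)\approx_\Delta J_0+\frac\mu2\|\Delta\|_W^2 .
\]
Since $\Delta=0$ at $h^\dagger$, it follows that $|J_{\min}-J_0|\le C_\lambda\rho^2$, and hence
\begin{align}\label{eq:sand}
\frac\mu4\|\Delta\|_W^2-C_\lambda\rho^2\le J(h)-J_{\min}\le\frac{3\mu}4\|\Delta\|_W^2+C_\lambda\rho^2 .
\end{align}

\emph{The one-point inequality.} Let $g_j=g_j^h+v_j\in R_z\calG$ and $v=g_1-g_2=\mu\Delta+v_1-v_2$. By \eqref{eq:rules},
\[
\langle M_1^*g_1-M_2^*g_2,h-h^\dagger\rangle=\langle v,h-h^\dagger\rangle_m\approx_v\langle v,\Delta\rangle_W .
\]
By Young's inequality, the left side is at least
\[
\frac{3\mu}4\|\Delta\|_W^2-C_\lambda\big(\|v_1\|_W^2+\|v_2\|_W^2+\rho^2\big).
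\]
Combine this with \eqref{eq:grow} and \eqref{eq:sand}, and note that $h^\dagger\in B\calH=\mathsf sR_x\calH$. Assumption~\ref{ass:land} then holds with $\omega=K\rho^2$, once $K$ is large in terms of $\lambda$.

\emph{The min--max case.} For \eqref{eq:mm}, take $g_1^h=\Delta\in2BR_x\calG=\mathsf sR_z\calG$ and $a_1=\mu=1$. There is nothing to check for $j=2$. Relations \eqref{eq:quad} and \eqref{eq:grow} hold for $j=1$, and taking $g=0$ gives $J(h)\approx_\Delta\frac12\|\Delta\|_W^2$. The rest of the argument applies with $v=g_1=\Delta+v_1$.

\emph{Conclusion.} We have $R_x\le\Theta^2$, $R_z\le\Theta^5$ and $1/\omega\le n_*\le\Theta$, so Theorem~\ref{thm:opt} applies. With total probability at least $1-2/\Theta\ge1-\delta$, it gives $J(\hat h)-J_{\min}\le80K^2\rho^2$. By \eqref{eq:sand} at $h=\hat h$,
\[
\|T(\hat h-h_\circ)\|_W\le\|\Delta\|_W+2\rho\le C_\lambda B^2\ell^2\epsilon .
\]
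Finally, $\Gamma=1+3c\,\epsilon^{-2}$, which gives the bound on the width.\qed

\subsubsection{Proofs of Corollaries~\ref{cor:ridge} and~\ref{cor:fourier}}\label{sec:p6}
\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
By independence,
\[
T\phi(\cdot,\theta)(\bw)=\E\,\psi\Big(\bw,\ p^{-1}\big(\Lambda^\top\theta_{1:d},\ \theta_{1:d}^\top\zeta+\theta_p\big)\Big).
\]
The parameter on the right lies in $[-1,1]^p$, so $T\calH\subset\calG$. Massart's finite class lemma on a $1/n_*$-net of the features gives $\mathfrak R_k\le C\sqrt{\ell/n_*}$ for $k=m,n$. Thus \eqref{eq:crit} holds with $\epsilon^2=C\sqrt{\ell/n_*}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
\emph{Part 1.} The operator $T$ multiplies frequency $k$ by $\tau_k$. The classes $\calH$ and $\calG$ are $\calB^s$ and $\calB^{\bar s}$ restricted to frequencies $|k|_\infty\le r$. Hence $T\calH\subset c_0^{-1}\calG$, and truncating $h_\circ$ costs at most $r^{-s}\le1/n$. Take $B=\max(2,1/c_0)$ and $\delta=1/n$. Since $L\lesssim r^2$, we have $\ell\lesssim\log n$.

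Split $g\in\calG$ at frequency $q$. The low part lies in a space of dimension $(2q+1)^d$ and has norm at most $\|g\|_W$. The coefficients of the high part have $\ell_1$ norm at most $q^{-\bar s}$. Thus, for $k\ge n$,
\[
\mathfrak R_k(\epsilon)\le\epsilon\sqrt{(2q+1)^d/n}+Cq^{-\bar s}\sqrt{\ell/n}.
\]
With $q=\lceil n^{1/(2d+2\bar s)}\rceil$, condition \eqref{eq:crit} holds for some $\epsilon^2\asymp n^{-\kappa}\log n$. Theorem~\ref{thm:main} gives the first bound; the failure event contributes at most $(R_x+1)^2/n$.

The function $f=\hat h-h_\circ$ lies in $(R_x+1)\calB^s$. H\"older's inequality for its Fourier coefficients $f_k$ gives
\[
\|f\|_A^2\le\Big(\sum_k\langle k\rangle^{-2\gamma}|f_k|^2\Big)^{s/\bar s}\Big(\sum_k\langle k\rangle^{2s}|f_k|^2\Big)^{\gamma/\bar s}\lesssim\|Tf\|_W^{2s/\bar s}(R_x+1)^{2\gamma/\bar s}.
\]
The second bound follows from Jensen's inequality.

\emph{Part 2.} For an integer $q\ge1$, let $\mathcal Q=\{q+1,\dots,2q\}^d$ and $\rho=(2q)^{-s}/\sqrt2$. The functions $e_k=\sqrt2\cos(2\pi k^\top\cdot)$, $k\in\mathcal Q$, are orthonormal. For $\sigma\in\{\pm1\}^{\mathcal Q}$, let
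\[
h_\sigma=\rho q^{-d}\sum_{k\in\mathcal Q}\sigma_ke_k\in\calB^s .
\]
Given $(A,W)$, let $Y\in\{\pm2\}$ have mean $Th_\sigma(W)\in[-1,1]$. Then \eqref{eq:npiv} holds with $h_\circ=h_\sigma$. Flipping one sign changes $Th_\sigma$ by a function of squared norm $\asymp q^{-2d-2\bar s}$, and changes the law of the data by KL divergence $\lesssim nq^{-2d-2\bar s}$. Take $q\asymp n^{1/(2d+2\bar s)}$ large enough that this divergence is at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} shows that every estimator has worst-case expected Hamming error $\gtrsim q^d$. The projected risk is therefore $\gtrsim q^{-d-2\bar s}\asymp n^{-\kappa}$.

\emph{Part 3.} This is the classical obstruction for linear estimators on $\ell_1$ balls \cite{dlm}. Let $Y=Th_\circ(W)+\varsigma$ with an independent sign $\varsigma$. Keep $\mathcal Q$ and $\rho$, now with $q=\lceil n^{1/(d+2\bar s)}\rceil$. Consider the partial risk
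\[
\mathcal R(h_\circ)=\sum_{k\in\mathcal Q}\E\langle\tilde h-h_\circ,e_k\rangle^2,
\]
and put $v_k=(\langle\varphi_i,e_k\rangle)_{i\le n}$. Then $\mathcal R(0)=\sum_k\E|v_k|^2$. Since $(1-x)^2\ge\frac12-x^2$, the target $\rho e_k\in\calB^s$ has
\[
\mathcal R(\rho e_k)\ge\rho^2\,\E\Big(1-\tau_k\sum_iv_{k,i}e_k(\bw_i')\Big)^2\ge\rho^2\big(\tfrac12-2n\tau_k^2\,\E|v_k|^2\big).
\]
If $\E|v_k|^2\le1/(8n\tau_k^2)$ for some $k\in\mathcal Q$, then $\mathcal R(\rho e_k)\gtrsim q^{-2s}$. Otherwise $\mathcal R(0)\gtrsim q^{d+2\gamma}/n\ge q^{-2s}$. The $L^2(P_A)$ risk is at least $\mathcal R$, and the projected risk is $\gtrsim q^{-2\gamma}\mathcal R$. Both bounds follow.
\end{proof}

\end{document}
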